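\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Err}{Err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}

\title{A Square-Root Law for the Size of a Synthetic Prediction Market\\ with a Free Opening Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many agents the synthetic prediction market of Nakshatri, Menon, Giles, Rajtmajer and Griffin needs to approximate a binary function. As in their approximation results, agents have unlimited funds and trade simultaneously. We treat the centers of the agents' ellipsoids as free parameters. Suppose the two classes lie in $[0,1]^n$ at distance at least $\delta$. Covering them takes $O(\delta^{-n})$ agents, and we show that this is optimal up to a logarithm if the market opens at price $1/2$. If the opening price may be chosen, then $O(\delta^{-n/2}\log(1/\delta))$ agents achieve arbitrarily small $L^2$ error for every liquidity factor $\beta$. Conversely, $\Omega(\delta^{-n/2}/\sqrt{\log(1/\delta)})$ agents are necessary in the worst case whenever $\beta\geq\exp(-\delta^{-n/2})$, and hence for every fixed $\beta$. This lower bound places no limit on the agents' parameters or the running time, and it holds although five-agent markets already have infinite VC dimension. If $\beta$ may be chosen as well, two agents fit any finite labeled data set. We also show that the square-root saving requires exponentially many trading epochs.
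\end{abstract}

\section{Introduction}
A synthetic prediction market is a classifier whose output is the price reached by a population of simulated traders. Markets of this kind were developed by Barbu and Lay \cite{barbu} and by Storkey \cite{storkey}. Nakshatri et al.\ \cite{source} introduced a geometric version. Prices follow Hanson's logarithmic market scoring rule (LMSR) \cite{hanson}, and an agent buys one share in each epoch in which the input lies in an ellipsoid whose size depends on the price. Using one agent per sample point, they showed that such markets fit finite data sets and approximate characteristic functions in $L^2$ \cite[Propositions 1 and 2]{source}. Later work has studied the model's hyper-parameters experimentally, with a view to hybrid markets that include human traders \cite{chakravorti}. We know of no published construction that improves on the covering, and of no published lower bound on the number of agents.

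The corresponding questions for neural networks have a long history. Square-root savings in memorization are known for threshold networks \cite{rajput} and for deep ReLU networks \cite{vardi}. In both cases the data are divided into groups that are stored separately. With special activation functions, networks of fixed size are universal approximators \cite{superexpressive}. Fan et al.\ \cite{fan} obtain such networks by storing a table with the Chinese remainder theorem, a device that goes back to G\"odel. Our construction borrows both the grouping and this device. Its difficulty is that a market has no layers or arithmetic operations. Its whole state is one integer, to which each agent contributes at most one unit per epoch.

Lower bounds in $L^p$ are commonly derived from the VC dimension or its relatives (see, e.g., \cite{achour}). That route is closed here, since a fixed number of agents can shatter arbitrarily large sets. The reason is Kronecker's theorem, as it is for sine networks. Yarotsky \cite{structure} studies formulas that interpolate every finite set without being universal approximators, and Siegel and Xu \cite{siegel} prove lower bounds for cosine networks with unrestricted frequencies. Our approach is to count the local averages of a market's output, on which its rapid oscillations have little effect.

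In this paper agents have unlimited funds, trade simultaneously and may be centered anywhere in $\R^n$. The targets are binary functions whose classes lie in $[0,1]^n$ at distance at least $\delta$, with $n$ fixed and $\delta$ small. Our results are these.
\begin{enumerate}
\item For every liquidity factor $\beta$, a market with $O(\delta^{-n/2}\log(1/\delta))$ agents and a suitable opening price approximates any such target arbitrarily well (Proposition~\ref{prop:upper}).
\item If $\beta\geq\exp(-\delta^{-n/2})$, some targets require $\Omega(\delta^{-n/2}/\sqrt{\log(1/\delta)})$ agents even for a small constant error, whatever the other parameters (Proposition~\ref{prop:lower}).
\item If the market opens at price $1/2$, then for every $\beta$ the worst-case number of agents is $\Omega(\delta^{-n}/\log(1/\delta))$ and $O(\delta^{-n})$. With any opening price, markets of the size in item 1 need $\exp(\Omega(\delta^{-n/2}/\log(1/\delta)))$ epochs in the worst case (Proposition~\ref{prop:window}).
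\item If both $\beta$ and the opening price may be chosen, two agents fit any finite labeled data set, and one agent does not (Proposition~\ref{prop:two}).
\end{enumerate}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:upper} contains the constructions and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusions} lists what remains open.

\section{Binary Market Model}\label{sec:model}
Let $X=[0,1]^n$ and $\sigma(z)=1/(1+e^{-z})$, and write $\logit=\sigma^{-1}$. The letter $C$ and all implied constants depend only on $n$, and $C$ may change from line to line.

\subsection{Prices and Purchase Policies}
Prices in the model of \cite{source} depend only on the difference $d=q^1-q^0\in\Z$ between the numbers of shares sold. We call $d$ the \emph{state}. Given the liquidity factor $\beta>0$, the spot price of Asset 1 is $\sigma(\beta d)$, and one share of it costs
\begin{equation}\label{eq:kappa}
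\kappa(d)=\frac1\beta\log\left(1+(e^\beta-1)\sigma(\beta d)\right)=\int_d^{d+1}\sigma(\beta u)\,du.
\end{equation}
For Asset 0, replace $d$ by $-d$.

An agent has a sign $s$, which is $+1$ if it buys Asset 1 and $-1$ if it buys Asset 0. It also has a price weight $w\in\R$ and a \emph{score} $Q(\x)=c-\sum_j\theta_j(x_j-h_j)^2$ with $\theta_j\geq0$. It buys one share in state $d$ exactly when
\begin{equation}\label{eq:buy}
\sigma\big(Q(\x)+w\,\sigma(\beta sd)\big)\geq(1+\tau)\,\kappa(sd).
\end{equation}
Here $\tau\in[0,1)$ is the opportunity cost. This is the rule of \cite{source}, with the scale, the bias and the opening-price term absorbed into $Q$. Our constructions use $\tau=0$ and \emph{spherical} agents, for which $\theta_1=\dots=\theta_n>0$. Our lower bounds allow any $\tau$ and any polynomials $Q$ of degree at most two.

A \emph{market} $M$ consists of $\beta$, $\tau$, an opening state $d_0$ and $N$ agents. Its \emph{drift} $F_\x(d)$ is the sum of the signs of the agents that buy in state $d$. On input $\x$ the market evolves by
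\[
d_{t+1}=d_t+F_\x(d_t),\qquad p_t(\x)=\sigma(\beta d_t).
\]
The left side of \eqref{eq:buy} is bounded away from $1$, so no agent buys when $sd$ is large. Orbits are therefore bounded, uniformly in $\x\in X$. In particular, a market can be padded with agents of very negative score, which never trade.

\subsection{Targets and Error}
A \emph{target with margin $\delta$} is a function $\phi:D\to\{0,1\}$ on a compact set $D\subseteq X$ such that points with different values are at Euclidean distance at least $\delta$. The error of a market is
\[
\Err(M,\phi)=\int_D\limsup_{t\to\infty}|\phi(\x)-p_t(\x)|^2\,d\x.
\]
When prices converge, this is the objective used in \cite{source}.

\section{Constructing Small Markets}\label{sec:upper}

\subsection{Programming the Drift}
A \emph{program of size $N$} is a function $f_\x(d)$ of $\x\in X$ and integers $d\geq0$ that is a sum of $N$ terms of the following kinds, where $c\in\Z$ and $\ell$ is affine:
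\[
\text{(i) }\pm\one[d\geq c]\text{ or }\pm\one[d<c],\qquad
\text{(ii) }\one[\ell(\x)\geq0],\qquad
\text{(iii) }\one[d\leq\ell(\x)].
\]
Fix a positive integer $L$ exceeding every $c$ and every value on $X$ of the functions $\ell$. For $d\geq L$, the value $f_\x(d)$ does not depend on $d$. We call it the \emph{final speed} and require it to be positive. Consider the orbit of $0$ under $d\mapsto d+f_\x(d)$. The program \emph{accepts} $\x$ if this orbit stays nonnegative and passes $L$. It \emph{rejects} $\x$ if the orbit reaches a fixed point without leaving $[0,L]$. An input is \emph{regular} if $\ell(\x)\neq0$ in all terms of kind (ii) and $\ell(\x)\notin\Z$ in all terms of kind (iii).

\begin{lemma}\label{lem:program}
Consider a program of size $N$ with final speed at most $v^*$. Let $Y\subseteq X$ be a compact set of regular inputs, each of which is accepted or rejected. For all $\beta,\epsilon>0$ there is a market with liquidity factor $\beta$ and $N+v^*$ spherical agents whose price converges on $Y$. The limit exceeds $1-\epsilon$ on accepted inputs and is less than $\epsilon$ on rejected inputs.
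\end{lemma}
\begin{proof}
Let $T>L+N$ be a large integer, and append the terms $-\one[d\geq2T+i]$ for $1\leq i\leq v^*$. An accepted orbit with final speed $v$ now reaches a state $2T+r$ with $0\leq r<v$, jumps to $2T+v$ and stops. All orbits for $\x\in Y$ stay in the finite range $0\leq d\leq2T+v^*$.

Open the market at $-T$, so that program state $d$ is market state $d-T$. We realize each term on $Y$ and on this finite range by one agent, at first using affine scores. Let $\lambda$ be large, depending on $T$.

For kind (i), use the sign $s$ of the term. Choose $w$ and a constant score so that the argument of the outer $\sigma$ in \eqref{eq:buy} is
\[
\pm\lambda\left(\sigma(\beta s(d-T))-\sigma(\beta s(c-\tfrac12-T))\right).
\]
The valuation is then close to $1$ on the desired side of $c-\frac12$ and close to $0$ on the other side. This suffices because the finitely many costs lie in $(0,1)$. For kind (ii), take $s=1$, $w=0$ and $Q=\lambda\ell$.

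For kind (iii), \eqref{eq:kappa} gives $\logit\kappa(u)=\beta u+a+o(1)$ as $u\to-\infty$, where $a=\log((e^\beta-1)/\beta)$. Take $s=1$, $w=0$ and $Q=\beta(\ell-T)+a$. The values of $\ell$ on $Y$ are bounded away from $\Z$. Hence, for large $T$ and $0\leq d\leq L$, the agent buys exactly when $d\leq\ell(\x)$. Since $\kappa$ is increasing, it does not buy when $d>L$.

All these comparisons are strict. By compactness they persist if we subtract a small positive multiple of $\|\x\|^2$ from each score, which makes the agents spherical. The limiting price is at least $\sigma(\beta T)$ on accepted inputs and at most $\sigma(\beta(L-T))$ on rejected ones. Taking $T$ large proves the lemma.
\end{proof}

\subsection{Finite Data Sets}
We say that $N$ agents \emph{fit} distinct points $\x^1,\dots,\x^k\in X$ with binary labels if, for every $\epsilon>0$, some $N$-agent market has limiting price within $\epsilon$ of the label at each point.

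\begin{proposition}\label{prop:two}
Suppose the opening price may be chosen.
\begin{enumerate}
\item[(a)] Two agents fit any finite labeled data set, for a suitable $\beta$. One agent does not.
\item[(b)] For any prescribed $\beta$, five agents fit every labeled data set whose first coordinates are linearly independent over $\mathbb{Q}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use Kronecker's theorem: if $a_1,\dots,a_k$ are linearly independent over $\mathbb{Q}$, then $\{\lambda(a_1,\dots,a_k):\lambda>0\}$ is dense modulo $\Z^k$.

(a) Take a linear function $\ell_0$ that is injective on the data. Each nontrivial integer combination of the functions $c\mapsto\log(\ell_0(\x^i)+c)$ is analytic and nonconstant, since its derivative has a pole. Its zeros are therefore countable. So for some $\ell=\ell_0+c$ that is positive on the data, the numbers $\log\ell(\x^i)$ are independent over $\mathbb{Q}$. Choose $\beta$ so that the fractional part of $\beta^{-1}\log\ell(\x^i)$ lies in $(0,\frac12)$ for label 1 and in $(\frac12,1)$ for label 0.

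Let $T$ be a large integer, put $y_i=\beta^{-1}\log\ell(\x^i)-T$, and open at $-2T$. Use two buyers of Asset 1 whose valuations at spot price $p$ are
\[
\sigma\left(\lambda\big(e^{-\beta T}\ell(\x)-p\big)\right)
\quad\text{and}\quad
\sigma\left(\lambda\big(p-e^{\beta/2-\beta T}\ell(\x)\big)\right).
\]
At $\x^i$ the two arguments change sign at the real states $y_i+o(1)$ and $y_i+\frac12+o(1)$ as $T\to\infty$. Take $T$ and then $\lambda$ large. On the states in $[-2T,T]$, the first agent buys exactly when $d<y_i$, and the second exactly when $d>y_i+\frac12$. The scores can be made spherical as before.

For label 0, the interval $(y_i,y_i+\frac12)$ contains an integer, and trading stops there. For label 1 it contains none, and the state passes $T$. The orbits are monotone and bounded, so they converge, and the limiting prices tend to the labels as $T\to\infty$.

With a single buyer of Asset 1, the limiting price is a nondecreasing function of the concave score. The set where it exceeds $1/2$ is thus convex. With a single buyer of Asset 0, the set where it is below $1/2$ is convex. Neither fits four collinear points with alternating labels.

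(b) Choose $\lambda>0$ so that $\lambda x_1^i$ lies, modulo $6$, in $(0,1)$ for label 1 and in $(3,4)$ for label 0. For an even $c>\lambda+3$, consider the program
\[
\one[d\leq\lambda x_1]+2\cdot\one[d<c]+\one[d\geq c+1].
\]
The speed drops from $3$ to $2$ at an odd state for label 1 and at an even state for label 0. In the first case the orbit skips $c$, and in the second it stops at $c$. The size is $4$ and the final speed is $1$, so Lemma~\ref{lem:program} applies.
\end{proof}

\subsection{Approximation}
The next construction encodes an input as an arithmetic progression of states. Its coarse location sets the common difference, and its fine location sets the residue. A single distant state can be placed on one prescribed progression for each of many prime differences. Marking that state costs only two agents.

\begin{proposition}\label{prop:upper}
Let $\delta$ be sufficiently small in terms of $n$. For every target $\phi$ with margin $\delta$ and all $\beta,\epsilon>0$, there is a market $M$ with liquidity factor $\beta$, a suitable opening price and at most $C\delta^{-n/2}\log(1/\delta)$ spherical agents such that $\Err(M,\phi)<\epsilon$. Its price converges outside a set of volume less than $\epsilon$.
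\end{proposition}
\begin{proof}
We build a program that accepts $\phi^{-1}(1)$, rejects $\phi^{-1}(0)$, and accepts or rejects every other input. Put
\[
m=\lceil7\sqrt n/\delta\rceil,\qquad b=\lceil m^{1/2}(\log m)^{1/n}\rceil,\qquad A=b^n,\qquad E=\lfloor m/b\rfloor+3.
\]
For small $\delta$ we have $E\leq b$. Let $W$ be the power of two in $[4A,8A)$ and let $U=2W$. Let $\Gamma$ be a multiple of $(2U)!$ with $\Gamma\geq(n+1)A(m+3)$.

\medskip\noindent\textbf{Step 1: Rows and addresses.}
The \emph{row} of $\x$ is
\[
a(\x)=\sum_{j=1}^nb^{j-1}\sum_{i=1}^{b-1}\one[x_j\geq i/b]\in\{0,\dots,A-1\}.
\]
It is a sum of $A-1$ terms of kind (ii), and it confines $\x$ to a cube of side $1/b$. Put $c_j=jA(m+3)$ and $v=A+a(\x)$. For $0\leq d<\Gamma$ define
\begin{equation}\label{eq:address}
f_\x(d)=v+\sum_{j=1}^nE^{j-1}\big(\one[d\leq c_j+Amx_j]-\one[d<c_j]\big).
\end{equation}
The speed is $v+E^{j-1}<3A$ in the zone $[c_j,c_j+Amx_j]$, and it is $v$ outside the zones. Consecutive zones are at least $3A$ apart, so the first state at or beyond $c_j$ is less than $c_j+v$. The number $k_j$ of epochs spent in zone $j$ therefore satisfies
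\begin{equation}\label{eq:kj}
\left|k_j-\frac{Amx_j}{v+E^{j-1}}\right|\leq1.
\end{equation}
Let $R=\sum_jE^{j-1}k_j$. Since $v$ divides $\Gamma$, the first state at or beyond $\Gamma$ is $\Gamma+r$, where $r=R\bmod v$. Thus $0\leq r\leq2A-2$. We call $r$ the \emph{address} of $\x$.

Let $\x$ and $\x'$ have the same row. By \eqref{eq:kj}, $|k_j-k_j'|\leq E-1$ for all $j$, so $|R-R'|\leq E^n-1<v$. Each row therefore has at most $E^n$ addresses. If the two addresses agree, then $R=R'$. This forces $k_j=k_j'$ for all $j$, since the first nonzero difference would be divisible by $E$. Then \eqref{eq:kj} gives $|x_j-x_j'|\leq6/m$, and so $\|\x-\x'\|<\delta$.

Call an address of a row \emph{positive} if some point of $\phi^{-1}(1)$ has that row and address. We have shown that no point of $\phi^{-1}(0)$ has a positive address.

\medskip\noindent\textbf{Step 2: Sections.}
The program continues with consecutive \emph{sections} $[c,c+\Gamma)$, where $c=\Gamma,2\Gamma,\dots$. In each section,
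\[
f_\x(d)=a(\x)+\rho+g(d-c)
\]
for an integer \emph{shift} $\rho\in[U,2U-A]$ and an integer-valued function $g$. The speed $a(\x)+\rho$ lies in $[U,2U)$, so it exceeds $W$ and divides $\Gamma$. An orbit \emph{enters with value $r$} if its first state at or beyond $c$ is $c+r$. We use two kinds of section.

A \emph{gate} applies a map $\psi:\{0,\dots,r^*\}\to\{0,\dots,W\}$, where $r^*\leq W$. Set $g(r)=\psi(r)-r$ for $r\leq r^*$ and $g=0$ elsewhere. An orbit entering with value $r\leq r^*$ jumps to $c+\psi(r)+a(\x)+\rho>c+W$. It then moves at constant speed and enters the next section with value $\psi(r)$.

A \emph{memory section} has $g$ equal to the indicator of one integer $z\in[0,\Gamma)$. An orbit entering with value $r<W$ visits $c+z$ exactly when $z\equiv r\pmod{a(\x)+\rho}$. In that case it enters the next section with value $r+1$, and otherwise with value $r$.

\medskip\noindent\textbf{Step 3: Storing the target.}
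For each row $a$, the numbers $a+\rho$ include all integers in $[9U/8,15U/8]$. By the prime number theorem, a uniformly random shift makes $a+\rho$ prime with probability at least $1/(C\log U)$. A union bound over the rows gives shifts $\rho_1<\dots<\rho_J$, with $J=O(\log^2U)$, such that every row $a$ has an index $j(a)$ for which $a+\rho_{j(a)}$ is prime.

Begin with a gate of shift $\rho_1$ that maps $r\leq2A-2$ to $2r+2$. The value is now even, nonzero and at most $W-2$. Then, for $j=1,\dots,J$ in turn, add $E^n$ memory sections of shift $\rho_j$. In the $k$th of these, choose $z$ as follows.
\begin{itemize}
\item For each row $a$ with $j(a)=j$ that has a $k$th positive address $r$, require $z\equiv2r+2\pmod{a+\rho_j}$.
\item Modulo every other integer in $[U,2U)$, require $z\equiv0$.
\end{itemize}
A prime in $[U,2U)$ is coprime to all other integers in that interval. The Chinese remainder theorem therefore supplies a solution $z\in[0,\Gamma)$.

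An orbit with address $r$ keeps the value $2r+2$ unless a memory section is assigned to its row and address. If one is, the value becomes $2r+3$. It then changes no further, since all prescribed residues are even and smaller than their moduli. After the last memory section, the value is odd exactly when the address is positive.

\medskip\noindent\textbf{Step 4: Reading the parity.}
All remaining gates have shift $\rho_J$. For $r^*=W,W/2,\dots,4$ in turn, apply the gate $\psi(r)=|r-r^*/2|$ on $\{0,\dots,r^*\}$. Each halves the range and preserves parity, so the value ends in $\{0,1,2\}$. A last gate sends $0$ and $2$ to $0$, and sends $1$ to $A$. Let $c$ be the right endpoint of its section, and put
\[
f_\x(c+r)=\begin{cases}a(\x)-r&\text{if }0\leq r<A,\\ a(\x)+1&\text{if }r\geq A.\end{cases}
\]
An orbit with value $0$ jumps to the fixed point $c+a(\x)$ and is rejected. An orbit with value $A$ is accepted. The final speed is at most $A$.

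\medskip\noindent\textbf{Step 5: Counting agents.}
The term $a(\x)$ is present at every state. The sum in \eqref{eq:address} vanishes for $d\geq\Gamma$. Together they use $O(A)$ terms. What remains is an integer-valued function of $d$ alone, equal to $A$ at $d=0$. It can be written with $A$ terms of kind (i), plus one for each unit of its total variation.

The shifts increase, so they and the final piece contribute $O(U)$ to this variation. The first and last gates contribute $O(A)$. The folding gate on $\{0,\dots,r^*\}$ contributes $2r^*$, for a total of at most $4W$. Each memory section contributes $2$. The size is thus
\[
O(A+E^n\log^2A)=O(m^{n/2}\log m).
\]
The irregular inputs lie in finitely many hyperplanes. Assume $\epsilon<1$, and choose a compact set $Y$ of regular inputs with $\vol(X\setminus Y)<\epsilon/2$. Lemma~\ref{lem:program}, with accuracy $\epsilon/2$, gives the required market.
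\end{proof}

\section{Limits of the Market}\label{sec:lower}
Define the \emph{verdict} of a market by $h(\x)=1$ if $d_t\geq1$ for all large $t$, and $h(\x)=0$ otherwise. Then
\begin{equation}\label{eq:verdict}
\Err(M,\phi)\geq\tfrac14\vol\{\x\in D:h(\x)\neq\phi(\x)\}.
\end{equation}
By Proposition~\ref{prop:two}(b), five agents produce every verdict pattern on almost every finite set. We therefore count the possible integrals of $h$ over boxes. We first show that $h$ depends periodically on $O(N)$ quadratic polynomials, once some information of low complexity is supplied. We then expand in a Fourier series and discard the terms that oscillate quickly.

\subsection{Preliminaries}
We use three published results. The first is the Remez inequality of Brudnyi and Ganzburg \cite{bg}. If $R\neq0$ is a polynomial of degree at most $k$, where $k\geq1$, then
\begin{equation}\label{eq:remez}
\vol\{\x\in X:|R(\x)|\leq\gamma\sup\nolimits_X|R|\}\leq4n\gamma^{1/k}.
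\end{equation}
The other two follow from the o-minimality of the real exponential field \cite{wilkie}; see \cite{laskowski} and \cite[Chapters 3 and 5]{dries}. Fix a first-order formula in this field, with variables $(\x,k)\in\R^n\times\R$ and a tuple of real parameters. There is a constant $C$, depending only on the formula, with the following properties.
\begin{itemize}
\item[(O1)] For all $k$ and all parameters, the set of $\x$ satisfying the formula meets each line in at most $C$ intervals. Points count as intervals.
\item[(O2)] On any $S\geq2$ pairs $(\x,k)$, at most $S^C$ truth patterns occur as the parameters vary.
\end{itemize}
We also use the elementary fact that $S$ affine functions on $\R^q$ have at most $(2S+1)^q$ sign patterns.

The next two lemmas are standard. The first is Dudley's sampling argument \cite{dudley}, and the second is a form of van der Corput's first derivative test.

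\begin{lemma}\label{lem:net}
Let $E\geq2$, $k\geq1$ and $0<\eta<1$. Suppose a class of measurable maps from $X$ to a finite set has at most $(ES)^k$ restrictions to any $S$ points, for every $S$. Then it has a subfamily of size at most $(CEk/\eta)^{2k}$ such that each map in the class agrees with a member of the subfamily outside a set of volume at most $\eta$.
\end{lemma}
\begin{proof}
Suppose $L\geq2$ maps pairwise differ on sets of volume greater than $\eta$. With positive probability, $\lceil2\eta^{-1}\log L\rceil$ uniform points distinguish them all. Hence $L^{1/k}\leq CE\eta^{-1}\log L\leq CEk\eta^{-1}L^{1/(2k)}$, which bounds $L$. Take a maximal family of such maps.
\end{proof}

For a polynomial $R$ of degree at most two, let $\|R\|$ be the largest absolute value of a nonconstant coefficient. A measurable map on $X$ \emph{has $Z$ pieces} if every axis-parallel segment in $X$ splits into at most $Z$ intervals on which the map is constant.

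\begin{lemma}\label{lem:osc}
Let $f:\R\to\mathbb{C}$ be measurable, $1$-periodic and of mean zero, with $|f|\leq1$. Let $a:X\to\mathbb{C}$ have $Z$ pieces, with $|a|\leq1$. If $\|R\|\geq\lambda$, then $\left|\int_Xa(\x)f(R(\x))\,d\x\right|\leq CZ\lambda^{-1/2}$.
\end{lemma}
\begin{proof}
Some derivative $\partial_jR$ is an affine function with $\sup_X|\partial_jR|\geq\lambda/2$. By \eqref{eq:remez}, $|\partial_jR|>\lambda^{1/2}$ outside a set of volume $C\lambda^{-1/2}$. On a segment in direction $j$, the set where this inequality holds splits into at most $2Z$ intervals on which $a$ is constant. On each of them, substituting $y=R$ gives the integral of $f(y)$ against a monotone weight bounded by $\lambda^{-1/2}$. Since $f$ has a primitive bounded by $1$, integration by parts bounds this by $3\lambda^{-1/2}$. Now integrate over the segments.
\end{proof}

\subsection{Breakpoints of an Agent}
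Extend $\kappa$ to real arguments by \eqref{eq:kappa}. Let $u_\tau$ solve $(1+\tau)\kappa(u_\tau)=1$, with $u_\tau=\infty$ if $\tau=0$. An agent buys exactly when $u=sd$ satisfies $u<u_\tau$ and
\[
G(u):=\logit\big((1+\tau)\kappa(u)\big)-w\sigma(\beta u)\leq Q(\x).
\]
In the variable $\xi=(1+\tau)\kappa(u)\in(0,1)$, equation \eqref{eq:kappa} gives $G=\logit\xi-w'e^{\beta'\xi}+\text{const}$, for constants $w'$ and $\beta'>0$. Critical points satisfy $w'\beta'\xi(1-\xi)e^{\beta'\xi}=1$. By strict log-concavity there are at most two. Moreover, $G$ tends to $-\infty$ and $+\infty$ at the left and right ends of its domain. Thus $\{G\leq Q(\x)\}$ is either a half-line $(-\infty,\zeta_1]$ or a disjoint union $(-\infty,\zeta_1]\cup[\zeta_2,\zeta_3]$, and $G(\zeta_k)=Q(\x)$.

Put $z_k=s\zeta_k$. Define the integer \emph{breakpoints} of the agent by
\[
(t_1,t_2,t_3)=\begin{cases}
(\lfloor z_1\rfloor+1,\ \lceil z_2\rceil,\ \lfloor z_3\rfloor+1)&\text{if }s=1,\\
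(\lceil z_1\rceil,\ \lfloor z_2\rfloor+1,\ \lceil z_3\rceil)&\text{if }s=-1.
\end{cases}
\]
If there is no second interval, set $z_2=z_3=z_1$ and $t_2=t_3=t_1$ instead. In all cases the agent's contribution to the drift is
\begin{equation}\label{eq:steps}
\one[s=1]-\one[d\geq t_1(\x)]+\one[d\geq t_2(\x)]-\one[d\geq t_3(\x)].
\end{equation}
The functions $z_k$ are definable in the real exponential field, with $\beta$, $\tau$, $s$, $w$ and the coefficients of $Q$ as parameters. For an integer $d$, the condition $t_k(\x)\leq d$ is either $z_k(\x)\leq d$ or $z_k(\x)<d$, according to a definable case distinction. So (O1) and (O2) apply to it.

Breakpoints can be arbitrarily large. The next lemma shows that, on most of $X$, they either stay within a bounded distance of a constant or closely follow a polynomial.

\begin{lemma}\label{lem:guides}
Let $B\geq1$, $\beta\geq1/B$, $0<\eta<1/4$ and $H=\lceil C(B/\eta)^2\rceil$. Each agent has eight polynomials of degree at most two, called its \emph{guides}, each of which is either a constant in $\Z+\frac12$ or \emph{steep}, meaning $\|P\|\geq\eta^{-2}$. They can be chosen so that the following hold for all $\x$ outside a set of volume $C\eta$.
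\begin{enumerate}
\item[(a)] For each $k$, either $|t_k(\x)-P|\leq H$ for a constant guide $P$, or $|z_k(\x)-P(\x)|\leq\eta$ for a steep guide $P$.
\item[(b)] The value at $\x$ of each steep guide is at distance more than $\eta$ from $\Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma$ be a sufficiently small absolute constant times $\eta^2/B$, and put $H_0=1+\beta^{-1}\log(1/\gamma)=O(B^2/\eta)$. Mark the points $0$, $u_\tau$ and $\pm\beta^{-1}\log|w|$, omitting any that are infinite. Consider a solution $u$ of $G(u)=Q(\x)$ at distance more than $H_0$ from all marked points.

If $u<0$, then \eqref{eq:kappa} gives $\kappa(u)\leq\gamma$ and $\kappa(u)=\beta^{-1}(e^\beta-1)e^{\beta u}(1+O(\gamma))$. If $u>0$, it gives $1-\kappa(u)\leq\gamma$ and $1-\kappa(u)=\beta^{-1}(1-e^{-\beta})e^{-\beta u}(1+O(\gamma))$. In the latter case $u_\tau>u+H_0$, so also
\[
1-(1+\tau)\kappa(u)=(1+\tau)(1-\kappa(u))(1+O(\gamma)).
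\]
In both cases $\sigma(-\beta|u|)=e^{-\beta|u|}(1+O(\gamma))$. With $\pm$ denoting the sign of $u$, we obtain
\begin{equation}\label{eq:tail}
Q(\x)-a_\pm=\beta u\pm we^{-\beta|u|}(1+O(\gamma))+O(\gamma).
\end{equation}
Here $a_\pm$ do not depend on $\x$ or $u$, and the implied constants are absolute. Put $y=\log|w|-\beta|u|$, with $y=-\infty$ if $w=0$. Since $u$ is far from the marked points, $|y|>\log(1/\gamma)$.

\medskip\noindent\textbf{Case I: $y<0$.}
The term containing $w$ in \eqref{eq:tail} is $O(\gamma)$. So $u$ differs from the polynomial $(Q(\x)-a_\pm)/\beta$ by $O(\gamma/\beta)$, which is at most $\eta$.

\medskip\noindent\textbf{Case II: $y>0$.}
Substitute $\beta u=\pm(\log|w|-y)$ in \eqref{eq:tail}, and put $R_\pm=Q-a_\pm\mp\log|w|$. The exponential term dominates, so $e^y/2\leq|R_\pm(\x)|\leq2e^y$. By \eqref{eq:remez}, outside a set of volume $C\gamma^{1/2}\leq C\eta$ we have $|y-\log\sup_X|R_\pm||\leq\log(2/\gamma)$. Thus $u$ is within $2H_0$ of one of two further constants.

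\medskip
We now have at most six constants and two polynomials. Multiply each by $s$. A polynomial that is not steep varies by $O(\eta^{-2})$ on $X$, so we may replace it by a constant. Round the constants to $\Z+\frac12$, and repeat guides if there are fewer than eight. Since $|t_k-z_k|\leq1$, this proves (a). For (b), apply Lemma~\ref{lem:osc} with $a=1$ and $f(y)=\one[\operatorname{dist}(y,\Z)\leq\eta]-2\eta$.
\end{proof}

\subsection{Periodicity of the Verdict}
Let $K=3N+2$. List the breakpoints of all agents as $t_1,\dots,t_{3N}$, and add the markers $t_{K-1}=d_0$ and $t_K=1$. By \eqref{eq:steps},
\begin{equation}\label{eq:drift}
F_\x(d)=N_++\sum_{i=1}^K\chi_i\one[d\geq t_i].
\end{equation}
Here $N_+$ is the number of buyers of Asset 1. The sequence $\chi$ consists of $N$ copies of $(-1,1,-1)$ followed by $(0,0)$.

For any $\y\in\R^K$ and $N_+\in\{0,\dots,N\}$, consider the drift \eqref{eq:drift} with $t_i=\lfloor y_i\rfloor$. It is bounded in absolute value by $4N$. Let $\Psi(N_+,\y)$ be $1$ if the orbit of $t_{K-1}$ eventually stays at or above $t_K$, and $0$ otherwise.

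Sort the coordinates as $y_{(1)}\leq\dots\leq y_{(K)}$, breaking ties by index. The \emph{type} of $(N_+,\y)$ consists of $N_+$, the sorting permutation and the numbers $l_j=\min\{\lfloor y_{(j+1)}-y_{(j)}\rfloor,4N\}$.

\begin{lemma}\label{lem:period}
For each type $\vartheta$ there are positive integers $m_1,\dots,m_K\leq32N^2$, all dividing $\Lambda=2((4N)!)^2$, and a function $\Phi_\vartheta:\R^K\to\{0,1\}$ depending only on the residues $\lfloor y_i\rfloor\bmod m_i$, such that $\Psi(N_+,\y)=\Phi_\vartheta(\y)$ whenever $(N_+,\y)$ has type $\vartheta$.
\end{lemma}
\begin{proof}
On the gap $[t_{(j)},t_{(j+1)})$ the drift equals $v_j=N_++\sum_{i\leq j}\chi_{(i)}$, which is determined by the type. Put $\bar v_j=\max\{|v_j|,1\}$ for $1\leq j<K$, and $\bar v_0=\bar v_K=1$.

Suppose gap $j$ has length at least $4N$. Lengthen it by $\bar v_j$, translating all later breakpoints and markers. We claim that $\Psi$ is unchanged. Identify the states outside the gap in the two systems in the natural way. No step can jump over the gap. When corresponding orbits enter it, they land at the same distance from the end through which they entered. An orbit starting in the gap starts at its left end and is treated as entering there. If $v_j=0$, both orbits stop. Otherwise both leave after finitely many steps, and they leave to corresponding states because the lengths agree modulo $|v_j|$. The whole gap lies on one side of the cut defined by $t_K$. This proves the claim.

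Set $m_{(j)}=2\bar v_{j-1}\bar v_j$, and compare two vectors of type $\vartheta$ with the same residues. If $l_j<4N$, the two lengths of gap $j$ lie in $\{l_j,l_j+1\}$ and have the same parity, so they are equal. If $l_j=4N$, both lengths are at least $4N$ and they agree modulo $\bar v_j$. By the claim and translation invariance, the two vectors have the same value of $\Psi$. Let $\Phi_\vartheta$ take this value, and let it be $0$ on residue vectors that do not occur with type $\vartheta$.
\end{proof}

\subsection{Counting Local Averages}
\begin{proposition}\label{prop:entropy}
Let $B\geq1$ and $0<\eta<1/4$. The $N$-agent markets with $\beta\geq1/B$ can be divided into at most
\[
\exp\big(CN(N\log(N/\eta)+\log B)\big)
\]
classes such that the verdicts $h,h'$ of two markets in the same class satisfy $\left|\int_I(h-h')\right|\leq CN\eta$ for every axis-parallel box $I\subseteq X$.
\end{proposition}
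\begin{proof}
\textbf{Step 1: Profiles.}
Fix guides for every market by Lemma~\ref{lem:guides}. For $i\leq3N$, let $P_{i,1},\dots,P_{i,8}$ be the guides of the agent that owns $t_i$. Define integers $e_i(\x)$ and $r_i(\x)$ by the first rule that applies.
\begin{itemize}
\item If a constant guide satisfies $|t_i(\x)-P_{i,e}|\leq H$, let $e_i$ be the least such $e$ and let $r_i=t_i(\x)-\lfloor P_{i,e_i}\rfloor$.
\item If a steep guide satisfies $|z_i(\x)-P_{i,e}(\x)|\leq\eta$, let $e_i$ be the least such $e$ and let $r_i=1$.
\item Otherwise let $e_i=1$ and $r_i=0$.
\end{itemize}
For the two markers, take all eight guides equal to $t_i+\frac12$, with $e_i=1$ and $r_i=0$. Put
\begin{equation}\label{eq:y}
y_i(\x)=P_{i,e_i(\x)}(\x)+r_i(\x).
\end{equation}
By Lemma~\ref{lem:guides}, outside a set of volume $CN\eta$ we have
\begin{equation}\label{eq:good}
\lfloor y_i(\x)\rfloor=t_i(\x)\quad\text{and}\quad\operatorname{dist}(y_i(\x),\Z)>\eta\qquad\text{for all }i.
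\end{equation}
The \emph{profile} of the market is the map $\omega$ that sends $\x$ to the pairs $(e_i(\x),r_i(\x))$ together with the type $\vartheta(\x)$ of $(N_+,\y(\x))$. Wherever \eqref{eq:good} holds, $h(\x)=\Phi_{\vartheta(\x)}(\y(\x))$.

Once we know which guides are constant, each pair $(e_i,r_i)$ is determined by $O(H)$ definable conditions. These are $t_i(\x)\leq c+k$, where $c=\lfloor P_{i,e}\rfloor$ is a parameter and $|k|\leq H+1$, and $|z_i(\x)-P_{i,e}(\x)|\leq\eta$. Given the pairs and $N_+$, the type is determined by the signs of the $O(N^3)$ expressions $y_i-y_j-k$ with $0\leq k\leq4N$. These expressions are quadratic in $\x$, and they are affine in the $O(N)$ coefficients of the guides.

It follows from (O1) that every profile has $Z=CN^4H$ pieces. By (O2), each pair $(e_i,r_i)$ has at most $(2HS)^C$ restrictions to $S$ given points, as the market varies. Given all these restrictions, the bound on affine sign patterns leaves at most $(2NS)^{CN}$ possibilities for the types. So the profiles have at most $(2NHS)^{CN}$ restrictions in all.

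By Lemma~\ref{lem:net}, there is a family of at most $\exp(CN\log(NH/\eta))$ profiles such that each market's profile agrees with one of them outside a set of volume $\eta$. Assign such a \emph{reference profile} $\omega^*$ to each market.

\medskip\noindent\textbf{Step 2: Fourier expansion.}
Let $\Delta=\lceil16N^2/\eta^2\rceil$. Let $\widetilde\Phi_\vartheta$ be the convolution of $\Phi_\vartheta$ with the Fej\'er kernel of degree $\Delta$ in each of the variables $y_i/m_i\in\R/\Z$. This is a trigonometric polynomial with values in $[0,1]$ and coefficients of modulus at most $1$. The kernel is at most $1/(4\Delta u^2)$ for $|u|\leq\frac12$, so its mass on $|u|>\eta/m_i$ is at most $m_i/(2\Delta\eta)\leq\eta$. Hence $|\widetilde\Phi_\vartheta(\y)-\Phi_\vartheta(\y)|\leq K\eta$ when all $y_i$ are at distance more than $\eta$ from $\Z$.

Define $\y^*(\x)$ by \eqref{eq:y}, using the market's own guides but the pairs $(e_i,r_i)$ of its reference profile. Let $\vartheta^*(\x)$ be the type in the reference profile, and put $g(\x)=\widetilde\Phi_{\vartheta^*(\x)}(\y^*(\x))$. Then $0\leq g\leq1$, and $|g-h|\leq K\eta$ wherever $\omega=\omega^*$ and \eqref{eq:good} holds. Therefore
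\begin{equation}\label{eq:smooth}
\int_X|g-h|\leq CN\eta.
\end{equation}
Expanding the trigonometric polynomials gives
\begin{equation}\label{eq:fourier}
g(\x)=\sum_\nu a_\nu(\x)\exp(2\pi\mathrm{i}R_\nu(\x)),\qquad R_\nu=\sum_{i=1}^K\frac{k_i}{m_i}P_{i,e_i}.
\end{equation}
Here $\nu=(e_i,m_i,k_i)_{i\leq K}$ runs over all integer choices with $1\leq e_i\leq8$, $1\leq m_i\leq32N^2$, $m_i\mid\Lambda$ and $|k_i|\leq\Delta$. The number $V$ of indices satisfies $\log V\leq CN\log(N/\eta)$. The amplitude $a_\nu(\x)$ is a function of $\omega^*(\x)$ alone, and $|a_\nu|\leq1$. In particular, $a_\nu$ has $Z$ pieces.

\medskip\noindent\textbf{Step 3: The classes.}
Put $\gamma=\eta/V$ and $\lambda=(ZV/\eta)^2$. Place two markets in the same class if the following three conditions hold.
\begin{enumerate}
\item They have the same reference profile.
\item For every $\nu$, each nonconstant coefficient of $R_\nu$ compares in the same way with every multiple of $\gamma$ in $[-2\lambda,2\lambda]$.
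\item The constant terms of corresponding guides, reduced modulo $\Lambda$, lie in the same cell of a fixed partition of $[0,\Lambda)$ into $\lceil\Lambda K\Delta/\gamma\rceil$ equal intervals.
\end{enumerate}
The second condition concerns the signs of $O(V\lambda/\gamma)$ affine functions of the $O(N)$ guide coefficients. The logarithm of the number of classes is thus at most
\[
CN\big(\log(NH/\eta)+\log(V\lambda/\gamma)+\log(\Lambda K\Delta/\gamma)\big)\leq CN\big(N\log(N/\eta)+\log B\big).
\]

Two markets in the same class have the same amplitudes $a_\nu$. Fix $\nu$ and a box $I$, and let $R_\nu,R_\nu'$ be their two phases. By the second condition, either both $\|R_\nu\|$ and $\|R_\nu'\|$ are at least $\lambda$, or $\|R_\nu-R_\nu'\|\leq\gamma$. In the first case, Lemma~\ref{lem:osc} with amplitude $a_\nu\one_I$ bounds the integral over $I$ of term $\nu$ by $CZ\lambda^{-1/2}=C\eta/V$ for both markets. In the second case, the third condition and $m_i\mid\Lambda$ show that the constant term of $R_\nu-R_\nu'$ is within $\gamma$ of an integer. The two terms then differ by at most $C\gamma=C\eta/V$ throughout $X$.

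Summing over $\nu$ in \eqref{eq:fourier} and using \eqref{eq:smooth} proves the proposition.
\end{proof}

\subsection{The Number of Agents}
For $\delta\leq1/4$, let $D_\delta\subseteq X$ be a union of $J=\lfloor1/(2\delta)\rfloor^n$ closed axis-parallel cubes of side $\delta$, at mutual distance at least $\delta$. Its volume is at least $4^{-n}$. A \emph{pattern} is a function $D_\delta\to\{0,1\}$ that is constant on each cube. Every pattern is a target with margin $\delta$.

\begin{lemma}\label{lem:patterns}
Suppose each pattern $\phi$ is assigned a measurable function $h_\phi:X\to\{0,1\}$ that differs from $\phi$ on at most a tenth of $D_\delta$. Suppose these functions are divided into classes, within which their integrals over any one cube differ by at most $\delta^n/20$. Then there are at least $e^{J/8}$ classes.
\end{lemma}
\begin{proof}
Sum the differences of the integrals over the cubes. This shows that two patterns whose functions share a class disagree on at most $(\frac1{10}+\frac1{20}+\frac1{10})J=J/4$ cubes. By Hoeffding's inequality, at most $2^Je^{-J/8}$ patterns are this close to a given one.
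\end{proof}

\begin{proposition}\label{prop:lower}
Let $B\geq1$ and $\delta\leq1/4$. Suppose that for every pattern $\phi$ there is a market $M$ with at most $N$ agents, $\beta\geq1/B$ and $\Err(M,\phi)\leq\vol(D_\delta)/40$. All parameters of $M$, including $\beta$, $\tau$ and $d_0$, may depend on $\phi$. Then
\[
\delta^{-n}\leq CN\big(N\log(N/\delta)+\log B\big).
\]
In particular, if $B\leq\exp(\delta^{-n/2})$, then $N=\Omega(\delta^{-n/2}/\sqrt{\log(1/\delta)})$.
\end{proposition}
\begin{proof}
Pad each market to $N$ agents. Apply Proposition~\ref{prop:entropy} with $\eta$ a sufficiently small constant times $\delta^n/N$. By \eqref{eq:verdict}, the verdicts and their classes satisfy the hypotheses of Lemma~\ref{lem:patterns}. This gives the inequality.

For the last assertion we may assume $N\leq\delta^{-n/2}$. Then $\delta^{-n}\leq CN^2\log(1/\delta)+CN\delta^{-n/2}$, and one of the two terms is at least $\delta^{-n}/2$.
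\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower} differ by a factor of $O(\log^{3/2}(1/\delta))$. For every fixed $\beta$, the optimal exponent is therefore exactly $n/2$.

\subsection{Opening Price and Running Time}
The markets of Proposition~\ref{prop:upper} open at a price near $0$ and trade for a very long time. We finish by showing that an extreme opening price and a long run are both necessary.

\begin{proposition}\label{prop:window}
Let $\delta\leq1/4$, with no restriction on $\beta$.
\begin{enumerate}
\item[(a)] Let $0<\theta\leq1/2$. If every pattern is approximated with error at most $\theta^2\vol(D_\delta)/10$ by an $N$-agent market whose opening price lies in $[\theta,1-\theta]$, then $N=\Omega(\delta^{-n}/\log(1/\delta))$.
\item[(b)] For every $\beta$, every target with margin $\delta$ can be approximated arbitrarily well by $O(\delta^{-n})$ agents with opening price $1/2$.
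\item[(c)] Let $T\geq1$. If every pattern $\phi$ has an $N$-agent market with $\int_{D_\delta}|\phi-p_T|^2\leq\vol(D_\delta)/40$, then $\delta^{-n}\leq CN\log(NT/\delta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For an integer $L\geq1$, define the \emph{window} of a market as the map $\x\mapsto(F_\x(d_0+k))_{|k|\leq L}$. It is determined by $N_+$ and the conditions $t_i(\x)\leq d_0+k$. By (O2), with $d_0$ among the parameters, the windows have at most $(2LS)^{CN}$ restrictions to $S$ points. Suppose that each pattern agrees, on nine tenths of $D_\delta$, with some fixed binary function of the window of its market. Lemma~\ref{lem:net} with $\eta=\delta^n/40$, followed by Lemma~\ref{lem:patterns}, then gives
\begin{equation}\label{eq:window}
\delta^{-n}\leq CN\log(NL/\delta).
\end{equation}

(a) Let $\tilde h(\x)$ indicate whether $d_t>d_0$ for all large $t$. Where $\tilde h\neq\phi$, the integrand of the error is at least $\theta^2$. So $\tilde h=\phi$ on nine tenths of $D_\delta$.

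Take $L=4N^2$, and divide $(d_0,d_0+L]$ into $4N$ blocks of $N$ states. There are at most $3N$ breakpoints, so the drift is constant on one block. Steps have length at most $N$, so an orbit can cross this block only in the direction of that constant. An orbit that passes $d_0+L$ therefore stays above $d_0$ forever. Likewise, an orbit that passes $d_0-L$ stays below $d_0$. Hence the window determines $\tilde h$, and \eqref{eq:window} gives the bound.

(b) This is the covering construction of \cite{source}. Take a maximal $\delta/4$-separated subset of $D$. At each of its $O(\delta^{-n})$ points $\mathbf{h}$, place a buyer of Asset $\phi(\mathbf{h})$ with $w=0$ and $Q(\x)=\lambda(\delta^2/4-\|\x-\mathbf{h}\|^2)$. Fix $L$ and take $\lambda$ large. For $\x\in D$ and $|d|\leq L$, some agent buys the correct asset and none buys the other. The orbit eventually stays at distance at least $L-N$ from $0$, on the correct side. Now let $L$ grow.

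(c) Take $L=NT$. The window determines $d_T-d_0$. So $\one[d_T\geq1]$ is determined by the window and the position of $1-d_0$ relative to the integers in $[-L,L]$. This position multiplies the number of restrictions by $O(L)$, which does not affect \eqref{eq:window}. Where this indicator differs from $\phi$, we have $|\phi-p_T|^2\geq1/4$. Thus \eqref{eq:window} applies.
\end{proof}

By part (c), markets with $O(\delta^{-n/2}\log(1/\delta))$ agents need $\exp(\Omega(\delta^{-n/2}/\log(1/\delta)))$ epochs in the worst case as $\delta\to0$.

\section{Conclusions and Future Directions}\label{sec:conclusions}
How far the covering construction of \cite{source} can be improved depends on the opening price. At opening price $1/2$, it is optimal up to a logarithm for targets with a given margin. With a free opening price and freely placed agents, the number of agents falls to roughly its square root. For any fixed liquidity factor it falls no further, apart from logarithms, even though a constant number of agents can fit almost every finite data set. These are statements about expressive power. The small markets rely on simultaneous trading and very long runs, and we do not propose them as practical classifiers.

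Two questions remain. The first is to close the gap of $\log^{3/2}(1/\delta)$ between Propositions~\ref{prop:upper} and~\ref{prop:lower}. The second concerns liquidity factors below $\exp(-\delta^{-n/2})$, where our lower bound weakens through the term $\log B$. This term enters only through Lemma~\ref{lem:guides}, and we do not know whether it can be removed.

\end{document}
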